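\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}

\title{GUB Covers and Systematic Rounding\\ for Wireless Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of D'Andreagiovanni, Mannino and Sassano that GUB cover inequalities describe the convex hull of the coverage condition of a receiver with one server and one interferer. The original proof relies on the theory of totally unimodular matrices. Ours uses no external result. If the service variable is listed between the power variables of the two transmitters, then every constraint bounds a sum of consecutive variables. A classical rounding of partial sums then writes each fractional solution explicitly as an average of 0-1 solutions.
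\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver in a wireless network obtains service when the signal of its server is strong enough in relation to noise and interference. Suppose that the server $\beta$ emits power $p_\beta$ and that a single interferer $b$ emits power $p_b$. Clearing the denominator in the threshold condition on the \emph{signal-to-interference ratio} (SIR) gives
\[
a_b\,p_b-a_\beta\,p_\beta\le\delta ,
\]
where $a_b,a_\beta\ge0$ account for fading and the threshold, and $\delta<0$ accounts for noise. Design models switch this inequality on and off with a binary variable and a big-$M$ coefficient, at the price of weak linear relaxations.

\citet{DMS13} let each transmitter choose among finitely many power values. The coverage condition then becomes a 0-1 knapsack constraint with \emph{generalized upper bound} (GUB) constraints, and they replace it by the \emph{GUB cover inequalities} (GCIs) of \citet{Wo90}. Their main theorem, Proposition~2 of their paper, says that for one interferer the resulting description is exact. It extends Proposition~3.1 of \citet{Wo90}. They prove it by showing that the ones in each \emph{column} of the GCI matrix are consecutive and appealing to total unimodularity. We know of no later proof.

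Other convex hull theorems have been proved by rounding. \citet{BTV99} established integrality of several polyhedra by dependent randomized rounding. A related geometric method is due to \citet{Zu16} and was simplified by \citet{GKRW20}. The work closest to ours in technique is that of \citet{BS21}. The applications of this method that they report include interval matrices and the staircase-compatible multiple-choice polytopes of \citet{BGMS18}. The particular rounding that we use is the systematic sampling of \citet{Ma49}. Partial sums were also rounded by \citet{BOR80} in cyclic scheduling, and roundings with error less than one on every interval were characterized by \citet{Do04}.

We claim no novelty for the rounding, or for the integrality of systems with consecutive ones. Our contribution is an ordering of the variables under which the ones in each \emph{row} are consecutive, for the GCIs and the GUB constraints alike. With this ordering, the theorem follows in a few lines from first principles.

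Section~\ref{sec:formulation} fixes the formulation. Section~\ref{sec:hull} states and proves the theorem. Section~\ref{sec:comparison} gives an example and compares the two proofs.

\section{The Power-Indexed formulation with one interferer}\label{sec:formulation}

Let $0=P_1<\dots<P_n$ be the power values and let $L=\{1,\dots,n\}$. The binary variable $u$ indicates that the receiver is served by $\beta$. The binary variables $v_l$ and $w_l$ indicate that $\beta$ and $b$, respectively, emit power $P_l$. The knapsack SIR constraint is
\begin{equation}\label{eq:sir}
a_b\sum_{l\in L}P_l\,w_l-a_\beta\sum_{l\in L}P_l\,v_l+Mu\le\delta+M ,
\end{equation}
and the GUB constraints are
\begin{equation}\label{eq:gub}
\sum_{l\in L}v_l=1,\qquad \sum_{l\in L}w_l=1 .
\end{equation}
As usual $M\ge a_bP_n-\delta$, so that every choice of powers is allowed when $u=0$.

For $\lambda\in L$, let
\[
q(\lambda)=\min\{l\in L:\ a_bP_l-a_\beta P_\lambda>\delta\},
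\]
with $q(\lambda)=n+1$ if the set is empty. The GCIs are
\begin{equation}\label{eq:gci}
\sum_{l=q(\lambda)}^{n}w_l\;+\;u\;+\;\sum_{l=1}^{\lambda}v_l\;\le\;2\qquad \lambda\in L .
\end{equation}

\section{The convex hull of the single-interferer coverage condition}\label{sec:hull}

Let $P$ be the set of points of $[0,1]^{2n+1}$ that satisfy \eqref{eq:gci}, and let $Q$ be the set of points of $P$ that also satisfy \eqref{eq:gub}.

The statement needs one clarification. At the end of their Section~2, \citet{DMS13} announce their theorem as a description of the convex hull of the 0-1 solutions to \eqref{eq:sir} \emph{and} \eqref{eq:gub}. Their Proposition~2 leaves \eqref{eq:gub} unwritten, and its proof shows that $P$ is integral. The equations \eqref{eq:gub} must be understood in the description of the hull, since the point with $u=1$ and $\mathbf v=\mathbf w=\mathbf 0$ lies in $P$ and violates \eqref{eq:sir}. We prove both the integrality of $P$ and the announced description.

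\begin{proposition}[\citealp{DMS13}]\label{prop:main}
The polytope $P$ is the convex hull of its 0-1 points. The polytope $Q$ is the convex hull of the 0-1 solutions to \eqref{eq:sir} and \eqref{eq:gub}.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We first show that each of $P$ and $Q$ is the convex hull of its 0-1 points. List the variables as
\[
\mathbf y=(y_1,\dots,y_{2n+1})=(w_1,\dots,w_n,\;u,\;v_1,\dots,v_n).
\]
Then \eqref{eq:gci} reads $y_{q(\lambda)}+\dots+y_{n+1+\lambda}\le2$. So every constraint defining $P$ or $Q$, including \eqref{eq:gub} and $0\le y_k\le1$, places integer bounds on a sum of consecutive coordinates.

Take a point $\mathbf y$ of either polytope, and put $s_0=0$ and $s_k=y_1+\dots+y_k$. For $\theta\in[0,1)$, define the integer vector $\mathbf y(\theta)$ by
\begin{equation}\label{eq:round}
y_k(\theta)=\lfloor s_k+\theta\rfloor-\lfloor s_{k-1}+\theta\rfloor .
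\end{equation}
The coordinates $h+1,\dots,k$ sum to $s_k-s_h$ in $\mathbf y$, and to $\lfloor s_k+\theta\rfloor-\lfloor s_h+\theta\rfloor$ in $\mathbf y(\theta)$. For an integer $c$,
\[
s_k\le s_h+c\quad\Longrightarrow\quad\lfloor s_k+\theta\rfloor\le\lfloor s_h+\theta\rfloor+c ,
\]
and likewise with $\ge$. Hence $\mathbf y(\theta)$ is a 0-1 point of the same polytope. If $\theta$ is uniform on $[0,1)$, then $\lfloor s+\theta\rfloor$ has mean $s$, because it equals $\lfloor s\rfloor+1$ with probability $s-\lfloor s\rfloor$ and $\lfloor s\rfloor$ otherwise. Thus $\mathbf y(\theta)$ has mean $\mathbf y$, which is the required convex combination.

It remains to identify the 0-1 points of $Q$. A 0-1 solution to \eqref{eq:gub} has $v_i=w_j=1$ for exactly one pair $(i,j)$. By the choice of $M$, it violates \eqref{eq:sir} if and only if
\[
u=1\quad\text{and}\quad a_bP_j-a_\beta P_i>\delta .
\]
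It violates \eqref{eq:gci} if and only if
\[
u=1\quad\text{and}\quad i\le\lambda,\ \ j\ge q(\lambda)\ \text{ for some }\lambda\in L .
\]
The first condition implies the second, with $\lambda=i$. The second implies the first, since $a_bP_j-a_\beta P_i\ge a_bP_{q(\lambda)}-a_\beta P_\lambda>\delta$. So the 0-1 points of $Q$ are exactly the 0-1 solutions to \eqref{eq:sir} and \eqref{eq:gub}.
\end{proof}

\section{Example and Comparisons}\label{sec:comparison}

\subsection*{A decomposition with three power levels.}

Let $(P_1,P_2,P_3)=(0,1,2)$, $a_b=a_\beta=1$ and $\delta=-1/2$. Then $q(\lambda)=\lambda$, and service requires the server to use a higher level than the interferer. The point
\[
(\mathbf w\mid u\mid\mathbf v)=\left(\tfrac12,\tfrac14,\tfrac14\;\middle|\;\tfrac34\;\middle|\;\tfrac14,\tfrac12,\tfrac14\right)
\]
lies in $Q$ and makes all three GCIs tight. Formula \eqref{eq:round} decomposes it as follows.
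\[
\begin{array}{|c|c||c|c|c|}
\hline
\theta & \text{weight} & \mathbf w & u & \mathbf v\\
\hline\hline
{[0,1/4)} & 1/4 & (0,0,1) & 0 & (1,0,0)\\
{[1/4,1/2)} & 1/4 & (0,1,0) & 1 & (0,0,1)\\
{[1/2,1)} & 1/2 & (1,0,0) & 1 & (0,1,0)\\
\hline
\end{array}
\]
The ordering matters. In the order $(u,\mathbf v,\mathbf w)$ of the original paper, rounding the same point with $\theta=1/4$ gives $u=v_3=w_3=1$, which is infeasible.

\subsection*{Comparison with the proof by total unimodularity.}

The proof of \citet{DMS13} examines three blocks of the GCI matrix and uses the monotonicity of $q$ to obtain consecutive ones in each column. It then calls on three general results:
\begin{enumerate}
\item interval matrices are totally unimodular;
\item appending the rows of $I$ and $-I$ preserves total unimodularity;
\item a totally unimodular system with integer right-hand side has integer vertices.
\end{enumerate}
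This gives the integrality of $P$. To reach $Q$, one must also insert the GUB rows, which can be done by placing the row for $\mathbf w$ first and the row for $\mathbf v$ last. One must then identify the 0-1 points. For that step, the original paper derives one direction from Wolsey's validity theorem and states the other without proof.

The proof in Section~\ref{sec:hull} needs neither the monotonicity of $q$ nor any of these results. It uses no determinants and no description of vertices, it treats $P$ and $Q$ together, and it identifies the 0-1 points in both directions. It also produces the convex combination. Each of the $2n+1$ numbers $\lfloor s_k+\theta\rfloor$, $k\ge1$, changes at most once on $[0,1)$, so the combination has at most $2n+2$ terms, and their weights are found by sorting the fractional parts of the $s_k$.

\section{Conclusions}

A single-interferer GCI consists of the highest levels of the interferer, the service variable and the lowest levels of the server. In the order $(\mathbf w,u,\mathbf v)$ these variables are consecutive. Rounding the partial sums with one common random shift therefore preserves every constraint and every mean, and the exactness of the single-interferer formulation follows.

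\end{document}
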